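# A short convergence proof for inexact Newton-Landweber iteration in Banach spaces with non-smooth convex penalty terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jin's theorem that inexact Newton-Landweber iteration, stopped by the discrepancy principle, converges in norm and in Bregman distance as the noise level tends to zero. The hypotheses are those of the original theorem: a reflexive solution space, a uniformly smooth data space, a $p$-convex penalty, a tangential cone condition with continuous linearization, a null space condition, a close enough initial guess, and suitable parameters. The proof stops the same iteration at two different noise levels. This gives an inequality for the worst-case error which forces that error to tend to zero. No analysis of the iteration with exact data and no stability result is needed.

**Key words.** Nonlinear inverse problems, inexact Newton-Landweber iteration, discrepancy principle, Bregman distance, worst-case error

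**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction

We are concerned with an ill-posed equation
$$F(x)=y, \tag{1.1}$$
where $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ is a nonlinear map between Banach spaces. The right-hand side is known only through data $y^\delta$ with
$$\|y^\delta-y\|\le\delta . \tag{1.2}$$

Inexact Newton regularization, which goes back to Hanke [6] and Rieder [13], linearizes (1.1) at the current iterate and runs an inner iteration until the linear residual has dropped by a fixed factor. Jin studied inner Landweber iteration in Banach spaces in [8]. In [9] he used the Landweber method of Boţ and Hein [1] as the inner scheme, which admits non-smooth penalties involving the $L^1$ norm or the total variation. The main result of that paper, [9, Theorem 3.7], is the strong convergence of the resulting method as $\delta\to0$. A unified treatment of various inner schemes was later given in [11].

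The customary route to such a theorem is to prove convergence for exact data, prove that each iterate depends continuously on the data, and combine the two. This route is taken in [7] and is still in use; see for instance [5]. For inexact Newton methods it is delicate, because the number of inner steps can jump when the data are perturbed. Following an idea from [6], the proof in [9] therefore introduces a family of noise-free sequences containing all possible limits. It shows that each member converges, using a criterion from [10], and then that the convergence is uniform over the family. Two stability lemmas and a case distinction on the stopping index complete the argument.

In this paper we prove the same theorem, under the same hypotheses, without these steps (Theorem 3.4). Let $E(\delta)$ be the largest Bregman error that the method can produce from data satisfying (1.2), and let $E_*=\limsup_{\delta\to0}E(\delta)$. Data of noise level $\delta$ are also data of any larger noise level $\varepsilon$, and the run stopped at level $\varepsilon$ is an initial part of the run stopped at level $\delta$. For fixed $\varepsilon$ this initial part has bounded length, so along a sequence of data tending to $y$ it stays in a compact set. The rest of the run is controlled by the decrease of the error. These two facts give
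$$E_*\le C\,\big(E(\varepsilon)-E_*\big)\qquad\text{for every }\varepsilon>0, \tag{1.3}$$
with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ shows that $E_*=0$.

Several ingredients are known. Lemma 3.1 is the monotonicity result of [9], which we reprove. The estimate behind Lemma 3.2 is due to Hanke, Neubauer and Scherzer [7] and is used in [9] for exact data. We apply it at the stopping index, where the residual is automatically the smallest so far. The use of compactness when stability fails should be credited to Clason and Nhu [3]; see also Real and Jin [12] for non-smooth problems in Banach spaces. In [3] the compactness comes from an embedding assumption and is used to construct limit sequences, whose convergence must then be proved. Here it follows from continuity, and no limit sequence is constructed. The weak limit argument leading to (3.13) is familiar from Tikhonov regularization [4], and the absorption in (1.3) resembles Widman's hole-filling device [14]. To our knowledge, the comparison of two noise levels through (1.3) is new.

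Section 2 recalls the facts we need about duality mappings and convex functions. Section 3 states the method and proves its convergence.

## 2. Preliminaries

All spaces are real. We write $\|\cdot\|$ for every norm, $\langle\cdot,\cdot\rangle$ for every duality pairing, and $A^*$ and $\mathcal N(A)$ for the adjoint and the null space of a bounded linear operator $A$.

Let $\mathcal Y$ be uniformly smooth and $1<r<\infty$. For each $s\in\mathcal Y$ there is a unique $J_r(s)\in\mathcal Y^*$ with
$$\|J_r(s)\|=\|s\|^{r-1},\qquad \langle J_r(s),s\rangle=\|s\|^r ,$$
and the duality mapping $J_r$ is continuous in the norm topologies [2]. By uniqueness, $\|s\|^{p-r}J_r(s)=J_p(s)$ for $s\ne0$ and $1<p<\infty$.

Let $\mathcal X$ be reflexive, and let $\Theta:\mathcal X\to(-\infty,\infty]$ be proper, lower semi-continuous and convex, with effective domain $\mathcal D(\Theta)$. For a subgradient $\xi\in\partial\Theta(x)$, the Bregman distance is
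$$D_\xi\Theta(\bar x,x):=\Theta(\bar x)-\Theta(x)-\langle\xi,\bar x-x\rangle .$$
As a function of $\bar x$ it is convex and weakly lower semi-continuous. We call $\Theta$ *$p$-convex*, where $p\ge2$, if for some $c>0$
$$\Theta(\lambda\bar x+(1-\lambda)x)+c\lambda(1-\lambda)\|\bar x-x\|^p\le\lambda\Theta(\bar x)+(1-\lambda)\Theta(x)$$
for all $\bar x,x\in\mathcal X$ and $0<\lambda<1$. In that case there is $c_0>0$ such that
$$D_\xi\Theta(\bar x,x)\ge c_0\|\bar x-x\|^p\qquad\text{for all }\bar x\in\mathcal X,\ \xi\in\partial\Theta(x). \tag{2.1}$$
Moreover, for each $\xi\in\mathcal X^*$ the function $\Theta-\langle\xi,\cdot\rangle$ has a unique minimizer, namely the gradient $\nabla\Theta^*(\xi)$ of the convex conjugate [15, Theorem 2.4.2 and Corollary 3.5.11]. Thus
$$x=\nabla\Theta^*(\xi)\iff\xi\in\partial\Theta(x). \tag{2.2}$$

Let $\xi\in\partial\Theta(x)$ and $\xi'\in\partial\Theta(x')$. Adding the two instances of (2.1) gives $2c_0\|x'-x\|^{p-1}\le\|\xi'-\xi\|$, so $\nabla\Theta^*$ is continuous. For $\hat x\in\mathcal D(\Theta)$, expanding the definitions gives the three-point identity
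$$D_{\xi'}\Theta(\hat x,x')-D_\xi\Theta(\hat x,x)=-D_\xi\Theta(x',x)+\langle\xi'-\xi,x'-\hat x\rangle . \tag{2.3}$$
Put $p^*=p/(p-1)$. Young's inequality, (2.1) and $p\geq2$ yield
$$\langle\xi'-\xi,x'-x\rangle\le\frac{2c_0}{p}\|x'-x\|^p+\frac{\|\xi'-\xi\|^{p^*}}{p^*(2c_0)^{p^*-1}}\le D_\xi\Theta(x',x)+\frac{\|\xi'-\xi\|^{p^*}}{p^*(2c_0)^{p^*-1}} .$$
Hence (2.3) implies
$$D_{\xi'}\Theta(\hat x,x')-D_\xi\Theta(\hat x,x)\le\langle\xi'-\xi,x-\hat x\rangle+\frac{\|\xi'-\xi\|^{p^*}}{p^*(2c_0)^{p^*-1}} . \tag{2.4}$$

## 3. Inexact Newton-Landweber iteration

Fix an initial guess $x_0\in\mathcal X$ and $\xi_0\in\partial\Theta(x_0)$. The sought solution $x^\dagger$ of (1.1) is characterized by
$$D_{\xi_0}\Theta(x^\dagger,x_0)=\min\{D_{\xi_0}\Theta(x,x_0):x\in\mathcal D(F),\ F(x)=y\}. \tag{3.1}$$

**Assumption 3.1.**

(a) $\mathcal X$ is reflexive, $\mathcal Y$ is uniformly smooth, and $\Theta$ is proper, lower semi-continuous and $p$-convex with $p\ge2$, satisfying (2.1).

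(b) For some $\rho>0$, the ball $\mathcal B:=\{x:\|x-x_0\|\le2\rho\}$ lies in $\mathcal D(F)$, and (1.1) has a solution $x^\dagger$ satisfying (3.1) and
$$D_{\xi_0}\Theta(x^\dagger,x_0)\le c_0\rho^p . \tag{3.2}$$

(c) There are bounded linear operators $L(z):\mathcal X\to\mathcal Y$, depending continuously on $z\in\mathcal B$ in the operator norm, and a number $0\le\eta<1$ such that
$$\|F(u)-F(z)-L(z)(u-z)\|\le\eta\|F(u)-F(z)\|,\qquad u,z\in\mathcal B. \tag{3.3}$$

In [9] the operator $F$ is also assumed weakly closed. That condition serves only to ensure the existence of $x^\dagger$, and we will not need it.

By (2.1) and (3.2) we have $\|x^\dagger-x_0\|\le\rho$. From (3.3) we obtain
$$(1-\eta)\|F(u)-F(z)\|\le\|L(z)(u-z)\|\le2\|F(u)-F(z)\|,\qquad u,z\in\mathcal B. \tag{3.4}$$
The left inequality shows that $F$ is continuous on $\mathcal B$. With $z=x_0$, it also shows that $\|F\|\le M$ on $\mathcal B$ for some $M>0$. The right inequality, applied to $u$ and to $x_0$, then gives $\|L(z)(u-x_0)\|\le8M$ for $u,z\in\mathcal B$. Therefore $\|L(z)\|\le C_0:=4M/\rho$ on $\mathcal B$.

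### 3.1. The method with noisy data

The method of [9] is as follows.

**Algorithm 3.1.** Choose $1<r<\infty$, $0<\gamma<1$, $\mu_0,\mu_1>0$ and $\tau>1$. Set $(\xi_0^\delta,x_0^\delta)=(\xi_0,x_0)$. For $n=0,1,\dots$, do the following.

(i) If
$$\|y^\delta-F(x_n^\delta)\|\le\tau\delta, \tag{3.5}$$
put $n_\delta:=n$ and stop with output $(\xi^\delta_{n_\delta},x^\delta_{n_\delta})$.

(ii) Otherwise start from $(\xi_{n,0}^\delta,x_{n,0}^\delta)=(\xi_n^\delta,x_n^\delta)$ and iterate
$$\xi_{n,k+1}^\delta=\xi_{n,k}^\delta+\mu_{n,k}^\delta L(x_n^\delta)^*J_r(s_{n,k}^\delta),\qquad x_{n,k+1}^\delta=\nabla\Theta^*(\xi_{n,k+1}^\delta),$$
where
$$s_{n,k}^\delta=y^\delta-F(x_n^\delta)-L(x_n^\delta)(x_{n,k}^\delta-x_n^\delta),$$
$$\mu_{n,k}^\delta=\min\left\{\frac{\mu_0\|s_{n,k}^\delta\|^{p(r-1)}}{\|L(x_n^\delta)^*J_r(s_{n,k}^\delta)\|^p},\ \mu_1\right\}\|s_{n,k}^\delta\|^{p-r}.$$
The quotient is read as $+\infty$ if its denominator vanishes.

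(iii) At the first $k\ge1$ with $\|s_{n,k}^\delta\|<\gamma\|y^\delta-F(x_n^\delta)\|$, leave the inner loop and set $(\xi_{n+1}^\delta,x_{n+1}^\delta)=(\xi_{n,k}^\delta,x_{n,k}^\delta)$.

The parameters are required to satisfy
$$c_1:=1-\frac\eta\gamma-\frac{1+\eta}{\tau\gamma}-\frac{p-1}{p}\left(\frac{\mu_0}{2c_0}\right)^{\frac1{p-1}}>0 . \tag{3.6}$$

It is convenient to number all inner steps consecutively by $j=0,1,\dots$, and to suppress $\delta$ in the notation. Let $N\le\infty$ be the total number of steps. Step $j$ leads from a pair $(\zeta_j,u_j)$ to $(\zeta_{j+1},u_{j+1})$, where $(\zeta_0,u_0)=(\xi_0,x_0)$ and $u_j=\nabla\Theta^*(\zeta_j)$. It uses as linearization point the current outer iterate, which we call $z_j$; note that $z_j\in\{u_0,\dots,u_j\}$. Since $\|s\|^{p-r}J_r(s)=J_p(s)$, the step reads
$$\zeta_{j+1}=\zeta_j+t_jL(z_j)^*J_p(s_j),\qquad s_j=y^\delta-F(z_j)-L(z_j)(u_j-z_j), \tag{3.7}$$
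with
$$t_j=\min\left\{\frac{\mu_0\|s_j\|^{p(p-1)}}{\|L(z_j)^*J_p(s_j)\|^p},\ \mu_1\right\}. \tag{3.8}$$
The stopping rules in (i) and (iii) guarantee that
$$\|s_j\|\ge\gamma\|y^\delta-F(z_j)\|\quad\text{and}\quad\|y^\delta-F(z_j)\|>\tau\delta,\qquad 0\le j<N. \tag{3.9}$$
We write $\Delta_j:=D_{\zeta_j}\Theta(x^\dagger,u_j)$.

**Lemma 3.1.** *Let Assumption 3.1 and (3.6) hold. For all $\delta>0$ and all $y^\delta$ satisfying (1.2), Algorithm 3.1 is well defined, every $u_j$ lies in $\mathcal B$, and*
$$c_1t_j\|s_j\|^p\le\Delta_j-\Delta_{j+1},\qquad 0\le j<N. \tag{3.10}$$
*Moreover $N\le C_1\delta^{-p}$, with $C_1$ independent of $\delta$ and $y^\delta$.*

*Proof.* We argue by induction. Suppose that $u_0,\dots,u_j\in\mathcal B$, that $\Delta_j\le c_0\rho^p$, and that the algorithm has not stopped. Then step $j$ is defined. We have
$$L(z_j)(u_j-x^\dagger)=-s_j+w_j,\qquad w_j:=y^\delta-F(z_j)-L(z_j)(x^\dagger-z_j).$$
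By (1.2), (3.3) and (3.9),
$$\|w_j\|\le(1+\eta)\delta+\eta\|y^\delta-F(z_j)\|\le\left(\frac{1+\eta}{\tau\gamma}+\frac\eta\gamma\right)\|s_j\| .$$
Consequently
$$\langle\zeta_{j+1}-\zeta_j,u_j-x^\dagger\rangle=t_j\langle J_p(s_j),-s_j+w_j\rangle\le-\left(1-\frac\eta\gamma-\frac{1+\eta}{\tau\gamma}\right)t_j\|s_j\|^p .$$
By (3.8),
$$\|\zeta_{j+1}-\zeta_j\|^{p^*}=t_j\big(t_j\|L(z_j)^*J_p(s_j)\|^p\big)^{\frac1{p-1}}\le\mu_0^{\frac1{p-1}}\,t_j\|s_j\|^p .$$
Inserting the last two bounds into (2.4) gives (3.10). In particular $\Delta_{j+1}\le c_0\rho^p$. By (2.1) we get $\|u_{j+1}-x^\dagger\|\le\rho$, and so $u_{j+1}\in\mathcal B$. This completes the induction.

Finally, $t_j\ge c_2:=\min\{\mu_0C_0^{-p},\mu_1\}$ and $\|s_j\|>\gamma\tau\delta$. Summing (3.10) therefore gives $Nc_1c_2(\gamma\tau\delta)^p\le c_0\rho^p$. ∎

Thus both loops terminate, and the output of the algorithm is $(\zeta_N,u_N)$.

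### 3.2. Convergence

We need two facts about a run of the algorithm. The first controls its final part.

**Lemma 3.2.** *Under the conditions of Lemma 3.1, and with $C_2:=8/(\gamma c_1)$,*
$$\langle\zeta_N-\zeta_m,u_N-x^\dagger\rangle\le C_2(\Delta_m-\Delta_N),\qquad0\le m\le N. \tag{3.11}$$

*Proof.* Let $j<N$. Both $F(u_N)$ and $y$ lie within distance $\tau\delta$ of $y^\delta$, and $\tau\delta<\|y^\delta-F(z_j)\|$. Hence (3.4) and (3.9) give
$$\|L(z_j)(u_N-x^\dagger)\|\le2\|F(u_N)-F(z_j)\|+2\|y-F(z_j)\|\le8\|y^\delta-F(z_j)\|\le\frac8\gamma\|s_j\| .$$
By (3.7) and (3.10),
$$\langle\zeta_{j+1}-\zeta_j,u_N-x^\dagger\rangle\le\frac8\gamma\,t_j\|s_j\|^p\le C_2(\Delta_j-\Delta_{j+1}).$$
Now sum over $m\le j<N$. ∎

The second fact concerns the initial part of a run.

**Lemma 3.3.** *Let Assumption 3.1 and (3.6) hold, and let $V\subset\mathcal Y$ be nonempty and compact. For each integer $m\ge0$ there is a compact set $K_m\subset\mathcal X^*$ such that, for all $\delta>0$ and all $y^\delta\in V$ satisfying (1.2), we have $\zeta_j\in K_m$ whenever $j\le\min\{m,N\}$.*

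*Proof.* Take $K_0=\{\xi_0\}$. Given $K_m$, the set $U:=\nabla\Theta^*(K_m)\cap\mathcal B$ is compact and contains $x_0$. Let $K_{m+1}$ be the image of $K_m\times U\times U\times[0,\mu_1]\times V$ under the continuous map
$$(\zeta,u,z,t,v)\mapsto\zeta+tL(z)^*J_p\big(v-F(z)-L(z)(u-z)\big).$$
This set is compact, and the choice $t=0$ shows that it contains $K_m$. If $m<N$, then $u_m,z_m\in U$, so $\zeta_{m+1}\in K_{m+1}$ by (3.7). ∎

We can now prove the main result, which is [9, Theorem 3.7].

**Theorem 3.4.** *Let Assumption 3.1 and (3.6) hold, and suppose that*
$$\mathcal N(L(x^\dagger))\subset\mathcal N(L(z))\qquad\text{for all }z\in\mathcal B. \tag{3.12}$$
*Then the output of Algorithm 3.1 satisfies*
$$\lim_{\delta\to0}\|x_{n_\delta}^\delta-x^\dagger\|=0\qquad\text{and}\qquad\lim_{\delta\to0}D_{\xi_{n_\delta}^\delta}\Theta(x^\dagger,x_{n_\delta}^\delta)=0,$$
*uniformly over all data $y^\delta$ satisfying (1.2).*

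*Proof.* Define
$$E(\delta):=\sup\left\{D_{\xi_{n_\delta}^\delta}\Theta(x^\dagger,x_{n_\delta}^\delta):\|y^\delta-y\|\le\delta\right\},\qquad E_*:=\limsup_{\delta\to0}E(\delta).$$
By Lemma 3.1 these numbers lie in $[0,c_0\rho^p]$. In view of (2.1), it suffices to show that $E_*=0$.

Choose $\delta_l\to0$ and data $y^{\delta_l}$ satisfying (1.2) whose outputs $(\xi^{(l)},x^{(l)})$ have errors
$$d_l:=D_{\xi^{(l)}}\Theta(x^\dagger,x^{(l)})\to E_* .$$
Since $\mathcal X$ is reflexive, we may assume that $x^{(l)}$ converges weakly to some $\bar x\in\mathcal B$. By (3.4) and (3.5),
$$\|L(x^\dagger)(x^{(l)}-x^\dagger)\|\le2\|F(x^{(l)})-y\|\le2(1+\tau)\delta_l\to0 .$$
Thus $L(x^\dagger)(\bar x-x^\dagger)=0$, and the left inequality in (3.4) gives $F(\bar x)=y$. Weak lower semi-continuity and (3.1) now imply
$$\liminf_{l\to\infty}D_{\xi_0}\Theta(x^{(l)},x_0)\ge D_{\xi_0}\Theta(\bar x,x_0)\ge D_{\xi_0}\Theta(x^\dagger,x_0). \tag{3.13}$$

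Fix $\varepsilon>0$, and consider only those $l$ with $\delta_l\le\varepsilon$. Then $y^{\delta_l}$ is also admissible for the noise level $\varepsilon$. Let $(\tilde\xi^{(l)},\tilde x^{(l)})$ be the output of Algorithm 3.1 for the data $y^{\delta_l}$ and the noise level $\varepsilon$. The noise level enters the algorithm only through the test (3.5), so this run is an initial part of the run that produces $(\xi^{(l)},x^{(l)})$. It has at most $C_1\varepsilon^{-p}$ steps, and its final error is at most $E(\varepsilon)$. The identity (2.3) gives
$$
\begin{aligned}
d_l={}&\big[D_{\xi_0}\Theta(x^\dagger,x_0)-D_{\xi_0}\Theta(x^{(l)},x_0)\big]\\
&+\langle\tilde\xi^{(l)}-\xi_0,x^{(l)}-x^\dagger\rangle+\langle\xi^{(l)}-\tilde\xi^{(l)},x^{(l)}-x^\dagger\rangle .
\end{aligned}\tag{3.14}
$$
By (3.13), the first term has upper limit at most $0$. By Lemma 3.2, the third term is at most $C_2(E(\varepsilon)-d_l)$.

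For the second term, (3.7) shows that $\tilde\xi^{(l)}-\xi_0$ is a finite sum of functionals of the form $L(z)^*g$ with $z\in\mathcal B$ and $g\in\mathcal Y^*$. By (3.12), each of them vanishes at $\bar x-x^\dagger$. The second term therefore equals $\langle\tilde\xi^{(l)}-\xi_0,x^{(l)}-\bar x\rangle$. Lemma 3.3, with $V=\{y\}\cup\{y^{\delta_l}:l\ge1\}$ and $m=\lceil C_1\varepsilon^{-p}\rceil$, places all the $\tilde\xi^{(l)}$ in one compact subset of $\mathcal X^*$. A weakly null sequence in $\mathcal X$ tends to zero uniformly on compact subsets of $\mathcal X^*$. Hence the second term tends to $0$.

Letting $l\to\infty$ in (3.14), we obtain
$$E_*\le C_2\big(E(\varepsilon)-E_*\big).$$
The constant $C_2$ does not depend on $\varepsilon$, so the right-hand side has upper limit $0$ as $\varepsilon\to0$. Therefore $E_*=0$. ∎

**Remark 3.1.** The proof uses only two properties of the rule in (iii): it implies the first inequality in (3.9), and it does not involve $\delta$. Theorem 3.4 therefore remains valid if each inner loop is also cut off after a fixed number $k_{\max}\ge1$ of steps, as proposed in [9, Remark 3.4].
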